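\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Robust Phase Retrieval with One Hidden Layer\\ Takes Quasi-Polynomial Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bamberger, Heckel and Krahmer showed that ReLU networks with two hidden layers and no biases can robustly recover $xx^T$ from $m=O(n)$ phaseless measurements of $x\in\R^n$. They left the width of such networks open. We show that one hidden layer already suffices for this problem, and we determine the price. For Gaussian measurements, any fixed accuracy, and $K_0n\le m\le n^2$ with a constant $K_0$, the smallest possible width is
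\[
n^{\Theta(\log n/\log(m/n))}.
\]
It is therefore $n^{\Theta(\log n)}$ for linearly many measurements, and it is polynomial exactly when $m\ge n^{1+\Omega(1)}$. The lower bound allows biases, weights of any size and every continuous activation function of polynomial growth. Networks below it do essentially no better than the zero function, even on random signals. Each further layer lowers our upper bound: with $m=O(n)$, two hidden layers need width at most $n^{O(\sqrt{\log n})}$, and $O(\log\log n)$ hidden layers need only polynomial width.
\end{abstract}

\section{Introduction}

In many imaging problems a detector records only intensities. The real version of this phase retrieval problem asks for a signal $x\in\R^n$ given
\[
y=|Ax|^2+e\in\R^m,
\]
where $A\in\R^{m\times n}$ is known, the square is taken entrywise, and $e$ is noise. The data do not distinguish $x$ from $-x$, so the natural object to reconstruct is the matrix $xx^T$. For Gaussian $A$, convex optimization does this stably from $m=O(n)$ measurements \cite{CL,CCG}.

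Bamberger, Heckel and Krahmer \cite{BHK} asked how many layers a scale invariant neural network needs for inverse problems of this kind. For sparse recovery they proved that one hidden ReLU layer fails at every width and that two hidden layers succeed. Their positive result extends to low-rank matrices and hence to phase retrieval \cite[Corollary~4.4 and Remark~4.6]{BHK}. For random $A$ with $m\ge Cn$ and every $\delta>0$, it gives a network $f$ with two hidden layers and no biases such that
\begin{equation}\label{eq:guarantee}
\|f(|Ax|^2+e)-xx^T\|_F\le\delta\|x\|_2^2+D\,\frac{\|e\|_2}{\sqrt m}
\qquad\text{for all }x\in\R^n,\ e\in\R^m,
\end{equation}
where $D$ is a constant. The proof rests on universal approximation, and the authors name the width as an open question.

We study how far this result can be improved. Is the second hidden layer needed for \eqref{eq:guarantee}, and can a network of minimal depth have a reasonable size?

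\subsection{Contributions of this work}

We first observe that the second hidden layer can be removed. Phaseless measurements are nonnegative, so the symmetry that rules out one hidden layer in sparse recovery is absent.

Our main result is that a network with one hidden layer satisfying \eqref{eq:guarantee} must have width $n^{\Omega(L)}$, where
\begin{equation}\label{eq:L}
L:=\frac{\log n}{\log(m/n)}.
\end{equation}
This holds for every fixed $\delta<1$ and $D$, and nothing is assumed about the weights. It covers the subgaussian matrices of \cite{BHK}, and it also applies to the particular two-layer networks constructed there.

We then show that the exponent has the right order. For Gaussian $A$ and every $d\ge1$, we construct networks without biases that have $d$ hidden layers of width $n^{O(L^{1/d})}$ and satisfy \eqref{eq:guarantee} with $\delta=O((n/m)^{1/6})$. In particular, phase retrieval from $O(n)$ measurements separates one hidden layer from two by more than any polynomial.

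Section~\ref{sec:main} states the results. The constructions are in Section~\ref{sec:upper}, and the lower bounds and their consequences for robustness are in Section~\ref{sec:lower}. Section~\ref{sec:discussion} describes what remains open.

\subsection{Related work}

\paragraph{Depth separation.}
Eldan and Shamir \cite{ES} and Daniely \cite{Dan} found functions that need exponential width with one hidden layer and polynomial width with two. Safran, Reichman and Valiant \cite{SRV} obtained this for an $O(1)$-Lipschitz target on the unit ball at constant accuracy, assuming exponentially bounded weights. Recent separations without a bound on the weights include \cite{Saf,Prod}. These works choose a target that suits the proof. Here the task is given, the decoder has no closed form, and our upper bound shows that an exponential lower bound is false. We know of no earlier superpolynomial width bound for phase retrieval.

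\paragraph{Rank methods and walk expansions.}
Our lower bound compares a matrix of low rank with a matrix of small operator norm. This idea, including the split of a matrix product into odd and even positions, comes from the partial derivative method of Nisan and Wigderson \cite{NW}. Bruna \cite{Bru} and the paper \cite{Prod} apply rank arguments to shallow networks, using matrices to which each neuron contributes rank at most one. Our matrices are built from finite differences with exponentially distributed steps, and we bound their rank by partial fractions. The differences arise from an expansion of Gaussian correlations over walks. It is a variant of the formula of Brydges, Fr\"ohlich and Spencer \cite{BFS}, with the covariance matrix in place of its inverse. That short walks carry little information about a planted signal is familiar from the low-degree method \cite{HS,SW}. Degree bounds alone do not restrict networks, since one neuron can have arbitrarily high degree.

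\paragraph{Spectral methods.}
Our construction starts from the spectral estimator for phase retrieval \cite{NJS} with a bounded preprocessing of the data, as in \cite{CC,MM}. We preprocess with the cosine, because products of cosines are sums of ridge functions. The polynomial filter and the depth reduction for matrix powers are standard devices.

\subsection{Notation}

The rows of $A$ are $a_1,\dots,a_m$. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. For $v\in\R^m$ we put $|v|_m:=\|v\|_2/\sqrt m$. Scalar functions and inequalities apply to vectors entrywise. Logarithms are natural. Unless stated otherwise, $c,C>0$ are absolute constants that may change from line to line.

A network with $d$ hidden layers is a composition of $d+1$ affine maps, with an activation function applied entrywise between consecutive maps. Its width is the largest dimension of a hidden layer. It is \emph{unbiased} if all the affine maps are linear, and it is a ReLU network if the activation is $t\mapsto t_+=\max\{t,0\}$. An absolute value costs two ReLU neurons.

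\begin{definition}
A function $f:\R^m\to\R^{n\times n}$ is a \emph{$(\delta,D)$-decoder} for $A$ if it satisfies \eqref{eq:guarantee}. It is a \emph{sum of $N$ ridge functions} if
\[
f(y)=\sum_{i=1}^N\Phi_i(\langle w_i,y\rangle)
\]
with $w_i\in\R^m$ and continuous functions $\Phi_i:\R\to\R^{n\times n}$ of polynomial growth.
\end{definition}

A network with one hidden layer of width $N$ and a continuous activation of polynomial growth is a sum of $N$ ridge functions, whatever its weights and biases are.

\section{Main Results}\label{sec:main}

\subsection{ReLU networks for Gaussian phase retrieval}

Let $N_d=N_d(A,\delta,D)$ be the least width of an unbiased ReLU network with $d$ hidden layers that is a $(\delta,D)$-decoder for $A$. The following theorem combines the more general results stated after it.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,D_0>0$ with the following property. For every $\delta\in(0,1)$ and $D\ge D_0$ there is a $K_0$ such that, if $K_0n\le m\le n^2$ and $A$ has independent standard Gaussian entries, then with probability at least $1-\exp(-cn^{1/3})$,
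\[
n^{cL}\le N_1\le n^{CL}
\qquad\text{and}\qquad
N_d\le n^{CL^{1/d}}\quad\text{for all }d\ge1.
\]
Here $L$ is given by \eqref{eq:L}.
\end{theorem}

For $m=n^{1+\alpha}$ this reads $N_1=n^{\Theta(1/\alpha)}$. For constant $m/n$ it gives $N_1=n^{\Theta(\log n)}$ and $N_2\le n^{O(\sqrt{\log n})}$, and the width is polynomial once $d\ge\log\log n$.

\subsection{Lower bounds for more general networks and measurements}

The lower bound uses only three deterministic properties of $A$.

\begin{definition}
Let $\kappa\ge1$. The matrix $A$ is \emph{$\kappa$-regular} if $\|A\|^2\le\kappa n$ and
\[
n/2\le\|a_j\|_2^2\le2n,\qquad|\langle a_j,a_{j'}\rangle|\le n^{2/3}\qquad\text{for all }j\ne j'.
\]
\end{definition}

Suppose that $n\le m\le n^2$ and that $A$ has i.i.d.\ subgaussian entries with mean $0$ and variance $1$. For large $n$, it is then $(Cm/n)$-regular with probability at least $1-\exp(-cn^{1/3})$, where $c,C$ depend on the subgaussian norm. This follows from the standard bound on $\|A\|$, Bernstein's inequality and a union bound \cite[Theorems~4.4.5 and~2.8.1]{Ver}.

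We test a network against random nonnegative noise. Write $\mathrm{Exp}(b)$ for the exponential distribution with mean $b$, and let $U$ have density $u^2e^{-u}/2$ on $(0,\infty)$. For $\eta\in(0,1]$ define the convolution
\begin{equation}\label{eq:noise}
\nu_\eta:=\mathrm{Law}(\eta U)*\bigl((1-\eta^2)\,\delta_0+\eta^2\,\mathrm{Exp}(8)\bigr).
\end{equation}
Its second moment is at most $2(12+128)\eta^2\le(17\eta)^2$, so $\eta$ measures the noise level.

\begin{theorem}\label{thm:lower}
There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$. Let $A$ be $\kappa$-regular and $\eta\in(0,1]$. Let $x\sim\mathcal N(0,I/n)$ and $e\sim\nu_\eta^{\otimes m}$ be independent, and put $y=|Ax|^2+e$. If $f$ is a sum of $N$ ridge functions with
\[
N\le n^{t-5},\qquad t:=\frac{\log n}{16\log(8\kappa/\eta)},
\]
then
\begin{equation}\label{eq:correlation}
\bigl|\E\langle f(y),xx^T\rangle\bigr|\le2n^{-1/4}\bigl(\E\|f(y)\|_F^2\bigr)^{1/2},
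\end{equation}
and consequently
\begin{equation}\label{eq:mse}
\E\|f(y)-xx^T\|_F^2\ge(1-4n^{-1/2})\,\E\|xx^T\|_F^2.
\end{equation}
\end{theorem}

The noise itself is harmless, since a $(\delta,D)$-decoder has root mean square error $O(\delta+D\eta)$ on this distribution. Comparing the two statements gives the next result.

\begin{corollary}\label{cor:lower}
Let $\delta\in(0,1)$, $D\ge1$ and $n\ge n_1(\delta)$, and let $A$ be $\kappa$-regular. Consider a network with one hidden layer of width $N$, arbitrary weights and biases, and a continuous activation of polynomial growth. If it satisfies \eqref{eq:guarantee} for all $x$ and all $e\ge0$, then
\[
N\ge\exp\left(\frac{\log^2n}{96\log\bigl(272\,\kappa D/(1-\delta)\bigr)}\right).
\]
\end{corollary}

\begin{remark}\label{rem:bhk}
The two-layer networks of \cite[Theorem~3.3]{BHK} have the form
\[
f(y)=W_2(W_1y+\|y\|_1b_1)_++\|y\|_1b_2.
\]
Their first layer computes $\|y\|_1$, which is linear on $\{y\ge0\}$. On that set $f$ therefore agrees with a network with one hidden layer. Corollary~\ref{cor:lower} uses only such $y$, so it bounds the width of their second layer as well. This applies to their low-rank recovery result at every rank, because the matrices $xx^T$ are always among the signals.
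\end{remark}

\subsection{Constructions}

The depth in \eqref{eq:guarantee} can be lowered for every matrix and at every accuracy.

\begin{proposition}\label{prop:one}
Suppose that $A$ has a continuous $(\delta,D)$-decoder $f$ with $f(\lambda y)=\lambda f(y)$ for all $\lambda\ge0$. Then for every $\delta'>\delta$, some unbiased ReLU network with one hidden layer is a $(\delta',2D+1)$-decoder for $A$.
\end{proposition}

For Gaussian matrices we can also control the width.

\begin{theorem}\label{thm:upper}
There are absolute constants $K_1,C,D_0\ge1$ such that the following holds with probability at least $1-e^{-n}$ if $K_1n\le m\le n^2$ and $A$ is standard Gaussian. For every $d\ge1$, some unbiased ReLU network with $d$ hidden layers and width at most $n^{CL^{1/d}}$ is a $(C(n/m)^{1/6},D_0)$-decoder for $A$.
\end{theorem}

\section{Expressivity Results}\label{sec:upper}

\subsection{Removing the second hidden layer}

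\begin{proof}[Proof of Proposition~\ref{prop:one}]
The function $f_1(y):=f(y_+)+f((-y)_+)$ is continuous, positive homogeneous and even. Let $y=|Ax|^2+e$. Since $|Ax|^2\ge0$, both $y_+-|Ax|^2$ and $(-y)_+$ have Euclidean norm at most $\|e\|_2$. Applying \eqref{eq:guarantee} to the signals $x$ and $0$ shows that $f_1$ is a $(\delta,2D)$-decoder.

An even signed measure on the sphere that annihilates all functions $|\langle w,\cdot\rangle|$ is zero \cite[Theorem~3.5.4]{Sch}. By the Hahn--Banach theorem, these functions span a dense subspace of the even continuous functions on the sphere. Hence for every $\varepsilon>0$, some unbiased ReLU network with one hidden layer differs from $f_1$ by at most
\[
\varepsilon\|y\|_2\le\varepsilon\bigl(\|A\|^2\|x\|_2^2+\sqrt m\,|e|_m\bigr).
\]
It remains to take $\varepsilon$ small.
\end{proof}

\subsection{A spectral estimator of low degree}

For the rest of this section, $A$ is standard Gaussian and
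\[
K:=m/n\in[K_1,n],\qquad\gamma:=K^{-1/6},\qquad r:=\lceil\gamma^{-2}\rceil.
\]
The constant $K_1$ is taken large. In particular $\gamma\le1/12$, $r<n$ and $1\le L\le\log n$. Define
\[
\M(v):=\frac1m\sum_{j=1}^mv_j(a_ja_j^T-I),\qquad M(u):=\M(-\cos u).
\]
For a standard Gaussian scalar $\zeta$, put
\[
\beta:=\E[(1-\zeta^2)\cos(\zeta^2)]=\mathrm{Re}\bigl[(1-2\mathrm i)^{-1/2}-(1-2\mathrm i)^{-3/2}\bigr]
=2\cdot5^{-3/4}\sin(\tfrac32\arctan2).
\]
Thus $1/2<\beta<1$. Splitting $a_j$ into its components along and orthogonal to a unit vector $x$ shows that $\E M(|Ax|^2)=\beta xx^T$.

Let $\|Y\|_{(r)}$ be the Euclidean norm of the $r$ largest singular values of $Y$. It equals the maximum of $\langle Y,Z\rangle$ over the set $\mathcal Z$ of matrices with rank at most $r$ and Frobenius norm $1$.

\begin{lemma}\label{lem:conc}
With probability at least $1-e^{-n}$,
\begin{align}
\|A^TA/m-I\|&\le2\gamma,\label{eq:c1}\\
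\|\M(v)\|_{(r)}&\le4|v|_m+12\gamma&&\text{for all }v\in[-2,2]^m,\label{eq:c2}\\
\|M(|Ax|^2)-\beta xx^T\|_{(r)}&\le C\gamma&&\text{for all unit vectors }x.\label{eq:c3}
\end{align}
\end{lemma}

\begin{proof}
The set $\mathcal Z$ has a $1/4$-net $\mathcal Z'$ in the Frobenius norm with at most $36^{(2n+1)r}$ elements \cite[Lemma~3.1]{CP}. The difference of two elements of $\mathcal Z$ is an orthogonal sum of two matrices of rank at most $r$. Therefore $\|Y\|_{(r)}\le2\max_{Z\in\mathcal Z'}\langle Y,Z\rangle$ for all $Y$. Let $\mathcal X$ be a $\gamma^2$-net of the unit sphere with at most $(3/\gamma^2)^n$ elements.

Fix $Z\in\mathcal Z'$ and $x\in\mathcal X$, and put $\xi_j=a_j^TZa_j-\tr Z$. Diagonalizing the symmetric part of $Z$ shows that $\E\xi_j^2\le2$ and that $\xi_j$ has subexponential norm at most $C$. The four variables
\[
\xi_j,\qquad\gamma\xi_j^2\,1_{\{|\xi_j|\le1/\gamma\}},\qquad|\xi_j|\,1_{\{|\xi_j|>1/\gamma\}},\qquad-\xi_j\cos(\langle a_j,x\rangle^2)
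\]
are bounded in modulus by $|\xi_j|$. By Bernstein's inequality, their averages over $j$ are all within $\gamma$ of their means, except with probability $8\exp(-cnK^{2/3})$. There are at most $\exp(CnK^{1/3})$ pairs $(Z,x)$. So with probability at least $1-e^{-n}$ this holds for all pairs.

The first variable gives \eqref{eq:c1}, and hence $\|A\|^2\le2m$. The second and third have mean at most $2\gamma$, so their averages are at most $3\gamma$. By the Cauchy--Schwarz inequality, $\frac1m\sum_jv_j\xi_j\le\sqrt3\,|v|_m+6\gamma$ for all $v\in[-2,2]^m$. This gives \eqref{eq:c2}.

The fourth variable gives \eqref{eq:c3} on $\mathcal X$. For a general unit vector $x$, take $x'\in\mathcal X$ with $\|x-x'\|_2\le\gamma^2$. Since $(\cos a-\cos b)^2\le2|a-b|$,
\[
\bigl|\cos(|Ax|^2)-\cos(|Ax'|^2)\bigr|_m^2\le\frac2m\|A(x-x')\|_2\|A(x+x')\|_2\le8\gamma^2.
\]
Now \eqref{eq:c2} and $\|xx^T-x'x'^T\|_F\le2\gamma^2$ give \eqref{eq:c3} for $x$.
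\end{proof}

From now on we assume \eqref{eq:c1}--\eqref{eq:c3}. We normalize the data by the linear function $s=s(y):=\frac1m\sum_jy_j$.

\begin{lemma}\label{lem:perturb}
Let $\|x\|_2=1$, $|e|_m\le1/4$ and $y=|Ax|^2+e$. Then $|s-1|\le2\gamma+|e|_m\le1/2$ and
\[
\|M(y/s)-\beta xx^T\|_{(r)}\le C(\gamma+|e|_m).
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:c1}. Put $z=Ax$, $\alpha=|1/s-1|\le2|s-1|$ and $v_j=\min\{2,\alpha z_j^2\}$. Then
\[
|\cos(y_j/s)-\cos(z_j^2)|\le2|e_j|+v_j.
\]
By \eqref{eq:c2},
\[
|v|_m^2\le\frac\alpha m\sum_jv_jz_j^2=\alpha\Bigl(\langle\M(v),xx^T\rangle+\frac1m\sum_jv_j\Bigr)\le\alpha(5|v|_m+12\gamma).
\]
Hence $|v|_m\le\max\{\gamma,17\alpha\}$. Apply \eqref{eq:c2} to $\cos(y/s)-\cos(z^2)$ and add \eqref{eq:c3}.
\end{proof}

The next step replaces the computation of a leading eigenvector by a polynomial.

\begin{lemma}\label{lem:filter}
There is a polynomial $p(t)=\sum_{j=1}^q\pi_j(t/5)^j$ with $2\le q\le CL$ and $\sum_j|\pi_j|\le n^C$ that has the following properties. First, $\|p(M(u))\|_F\le11$ for all $u\in\R^m$. Second,
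\[
f_0(y):=|s|\,p\bigl(M(y/s)\bigr),\qquad f_0(y):=0\ \text{ if }s=0,
\]
is a $(C\gamma,C)$-decoder for $A$.
\end{lemma}

\begin{proof}
On $[-5,5]$, the function
\[
\chi(t)=\sin^2\bigl(17\arcsin(t\sin(\pi/34)/\beta)\bigr)
\]
is a polynomial of degree $34$. It satisfies $0\le\chi\le1$, $\chi(\beta)=1$ and $\chi(t)\le Ct^2$. Let $k=\lceil3L\rceil$, so that $\gamma^k\le n^{-1/2}$, and define
\[
p(t)=\frac t\beta\sum_{i=k}^{2k}\binom{2k}i\chi(t)^i(1-\chi(t))^{2k-i}.
\]
We may take $q=68k+1$, and $\sum_j|\pi_j|\le C^k\le n^{C'}$. The sum in the definition of $p$ is a binomial tail probability. It is at most $(4\chi(t))^k$ by a union bound, and at least $1-2(1-\chi(t))$ by Markov's inequality. For large $K_1$ we have $4\chi(t)\le\gamma$ whenever $|t|\le5\gamma$. On $[-5,5]$ we therefore get
\begin{equation}\label{eq:p}
|p(t)|\le2|t|,\qquad|p(t)-1|\le C|t-\beta|,\qquad|p(t)|\le\frac{10\gamma}{\sqrt n}\ \text{ if }|t|\le5\gamma.
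\end{equation}

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $M=M(u)$ in order of decreasing modulus. By \eqref{eq:c2}, $\|M\|_{(r)}\le5$, and so $|\lambda_i|\le5/\sqrt r\le5\gamma$ for $i>r$. Hence
\begin{equation}\label{eq:bulk}
\sum_{i>r}p(\lambda_i)^2\le100\gamma^2,\qquad\|p(M)\|_F\le10+10\gamma\le11.
\end{equation}

Next let $M=\beta xx^T+Y$ with $\|x\|_2=1$ and $\|Y\|_{(r)}=\varepsilon$. We claim that
\begin{equation}\label{eq:claim}
\|p(M)-xx^T\|_F\le C(\varepsilon+\gamma).
\end{equation}
By \eqref{eq:bulk} we may assume $\varepsilon\le1/8$. Weyl's inequalities give $|\lambda_1-\beta|\le\varepsilon$ and $|\lambda_{i+1}|\le\sigma_i(Y)$, where $\sigma_i$ is the $i$-th singular value. Thus $\sum_{i=2}^r\lambda_i^2\le\varepsilon^2$. A unit eigenvector $x_1$ for $\lambda_1$ satisfies $\lambda_1(I-xx^T)x_1=(I-xx^T)Yx_1$, so $\|x_1x_1^T-xx^T\|_F\le4\varepsilon$. Together with \eqref{eq:p} and \eqref{eq:bulk}, these bounds prove \eqref{eq:claim}.

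Finally let $y=|Ax|^2+e$. If $|e|_m<\|x\|_2^2/4$, we rescale to $\|x\|_2=1$ and combine Lemma~\ref{lem:perturb} with \eqref{eq:claim}. Otherwise $|s|\le2\|x\|_2^2+|e|_m\le9|e|_m$, and the error is at most $11|s|+\|x\|_2^2\le C|e|_m$.
\end{proof}

\subsection{From the estimator to a network}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We call a vector-valued map a \emph{block} if it is a finite sum of terms $c\,\psi(\langle w,\cdot\rangle)$, where $c$ is a vector and $\psi$ is bounded, continuous and piecewise linear with finitely many breakpoints. Its \emph{size} is the total number of breakpoints. Each $\psi$ has slope zero at both ends, so a block of size $S$ can be written as
\begin{equation}\label{eq:block}
u\mapsto c_0+\sum_{i=1}^Sc_i\,|\langle w_i,u\rangle-t_i|.
\end{equation}
Let $b=\lceil q^{1/d}\rceil$, so that $2\le b\le q$ and $b\le CL^{1/d}$. We may decrease $d$ until $b^{d-1}<q\le b^d$, because identity layers of width $2n^2$ can be appended afterwards. Put $\hat M(u)=M(u)/5$, which has operator norm at most $1$. The parameters $\varepsilon\le q^{-4}$ and $R\ge1$ are chosen below.

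\textbf{Step 1: The first block.}
Since $\|\M(v)\|\le5$ on $[-1,1]^m$, each entry of $\hat M(u)$ is a linear combination of the $\cos u_j$ whose coefficients have absolute sum at most $1$. For $j\le b$, each entry of $\hat M(u)^j$ is thus a combination of products of $j$ cosines, with absolute coefficient sum at most $n^{b-1}$. There are at most $bm^b$ such products. We expand them by
\[
\cos t_1\cdots\cos t_j=2^{-j}\sum_{\sigma\in\{\pm1\}^j}\cos(\sigma_1t_1+\dots+\sigma_jt_j).
\]
On the right, replace the cosine by a piecewise linear interpolant that has error at most $\varepsilon n^{-b}$ on $[-bR,bR]$ and is constant on either side. This gives a block of size at most $Rn^{Cb}/\varepsilon$. For $\|u\|_\infty\le R$, it computes $\hat M(u),\dots,\hat M(u)^b$ with error at most $\varepsilon$ in operator norm.

\textbf{Step 2: The other blocks.}
Let $2\le i\le d$. Suppose that the first $i-1$ blocks compute the powers $\hat M^j$, $j\le\min\{b^{i-1},q\}$, with error $\varepsilon_{i-1}\le1/b$. The entries of these approximations lie in $[-2,2]$. Each power with exponent at most $\min\{b^i,q\}$ is a product of at most $b$ available powers. Each entry of such a product is a sum of at most $n^{b-1}$ monomials of degree at most $b$. We expand these by
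\[
t_1\cdots t_j=2^{-j}\sum_{\sigma\in\{\pm1\}^j}\sigma_1\cdots\sigma_j\,\frac{(\sigma_1t_1+\dots+\sigma_jt_j)^j}{j!}.
\]
On $[-2b,2b]$, the function $t^j/j!$ and its derivative are bounded by $e^{2b}$. Interpolating it with error $\varepsilon n^{-b}$ as before gives a block of size at most $n^{Cb}/\varepsilon$. The new error is
\[
\varepsilon_i\le(1+\varepsilon_{i-1})^b-1+\varepsilon\le2b\varepsilon_{i-1}+\varepsilon.
\]
By induction, $\varepsilon_i\le(3b)^{i-1}\varepsilon\le q^3\varepsilon\le1/b$.

Let $G$ be the composition of the $d$ blocks, followed by the linear combination with coefficients $\pi_j$. Choosing $\varepsilon=n^{-C}$ gives
\[
\|G(u)-p(M(u))\|_F\le1/n\qquad\text{for }\|u\|_\infty\le R.
\]
On every input, each output entry of each block is bounded by $n^be^{2b}$. Thus $\sup_u\|G(u)\|_F\le\Gamma$ for some $\Gamma\le n^{Cb}$ that does not depend on $R$. We take $R=(\Gamma+11)nm$. All blocks then have size at most $n^{Cb}$.

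\textbf{Step 3: Removing the biases.}
For $s\neq0$ define $f(y)=|s|\,G(y/s)$. By \eqref{eq:block}, the output of the first block, multiplied by $|s|$, equals
\[
c_0|s|+\sum_ic_i\,|\langle w_i,y\rangle-t_is|.
\]
As $s$ is linear in $y$, this expression and $|s|$ are computed by one unbiased ReLU layer. If a later block has input $u$, its output multiplied by $|s|$ equals
\[
c_0|s|+\sum_ic_i\,\bigl|\langle w_i,|s|u\rangle-t_i|s|\bigr|.
\]
This is one unbiased layer applied to $(|s|u,|s|)$, and that layer can also pass on $|s|$. So $f$ is represented by an unbiased ReLU network with $d$ hidden layers of width at most $n^{Cb}$. Since $G$ is bounded, the network vanishes on $\{s=0\}$ by continuity.

If $\|y/s\|_\infty\le R$, then $\|f(y)-f_0(y)\|_F\le|s|/n$. Otherwise $|s|<\|y\|_\infty/R$, and the difference is at most $(\Gamma+11)|s|$. In both cases, for $y=|Ax|^2+e$,
\[
\|f(y)-f_0(y)\|_F\le\frac{\|y\|_1}{nm}\le\frac{2\|x\|_2^2+|e|_m}n.
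\]
Since $1/n\le\gamma$, the theorem follows from Lemma~\ref{lem:filter}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We expand the correlation in \eqref{eq:correlation} as a sum over walks on the set of measurements. Short walks contribute little, for any function $f$. The remainder is an inner product of two large matrices. One depends on $A$ and has small operator norm. The other depends on $f$ and has small rank when $f$ has few ridge directions.

Throughout, $A,x,e,y$ are as in Theorem~\ref{thm:lower}. Write $x=g/\sqrt n$ with $g\sim\mathcal N(0,I)$. Let $V=A/\sqrt n$ have rows $v_j$, and put
\[
z=Vg=Ax,\qquad d_j=\|v_j\|_2^2\in[1/2,2],\qquad B=VV^T-\mathrm{diag}(d_1,\dots,d_m).
\]
The matrix $B$ has zero diagonal, and it is a difference of two positive semidefinite matrices of norm at most $\kappa$. Hence
\begin{equation}\label{eq:B}
\|V\|^2\le\kappa,\qquad\|B\|\le\kappa,\qquad\max_{j,j'}|B_{jj'}|\le\mu:=n^{-1/3}.
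\end{equation}
Let $\mathcal S$ be the class of smooth functions whose derivatives of all orders, including order zero, have polynomial growth.

\subsection{An expansion over walks}

Let $\xi\sim\mathrm{Exp}(1)$, and let $\mathbf 1_j$ be the $j$-th standard basis vector. For $h\in\mathcal S$ on $\R^m$ define
\[
(P_jh)(y)=\E_\xi\,h(y+2d_j\xi\mathbf 1_j),\qquad T_j=(P_j-I)/d_j.
\]
These operators preserve $\mathcal S$. They commute with each other, with translations and with partial derivatives. Integration by parts in $\xi$ gives $P_j-I=2d_j\partial_jP_j$, and therefore
\begin{equation}\label{eq:resolvent}
(I-2d_j\partial_j)T_j=2\partial_j.
\end{equation}
The noise distribution was chosen to make $T_j$ a bounded operator. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu_\eta^{\otimes m})$ and put $\tau:=8/\eta$.

\begin{lemma}\label{lem:bounded}
For $H\in\mathcal S$ and all $j$, we have $\|T_jH\|_\nu\le\tau\|H\|_\nu$ and $|\E\,2\partial_jH(e)|\le\tau\|H\|_\nu$.
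\end{lemma}

\begin{proof}
Let $b=2d_j\in[1,4]$. Comparing densities gives the inequalities of measures
\[
\mathrm{Exp}(b)\le8\,\mathrm{Exp}(8),\qquad\mathrm{Exp}(8)*\mathrm{Exp}(b)\le\frac1{1-b/8}\,\mathrm{Exp}(8)\le2\,\mathrm{Exp}(8).
\]
By \eqref{eq:noise}, it follows that $\nu_\eta*\mathrm{Exp}(b)\le8\eta^{-2}\nu_\eta$. Jensen's inequality now gives $\|P_jH\|_\nu^2\le8\eta^{-2}\|H\|_\nu^2$. So $T_j$ has norm at most $2(1+\sqrt8/\eta)\le\tau$.

Let $\eta U_j$ be the first summand of $e_j$ in \eqref{eq:noise}. Integration by parts in $U_j$ gives
\[
\E\,\partial_jH(e)=\eta^{-1}\E[(1-2/U_j)H(e)].
\]
Since $\E(1-2/U_j)^2=1$, the second claim follows.
\end{proof}

For a walk $\mathbf j=(j_1,\dots,j_p)\in\{1,\dots,m\}^p$, write $B_{\mathbf j}=B_{j_1j_2}\cdots B_{j_{p-1}j_p}$, with $B_{\mathbf j}=1$ if $p=1$.

\begin{lemma}\label{lem:walk}
For $h\in\mathcal S$, $1\le i,k\le n$ and $\ell\ge1$,
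\[
\E[g_ig_kh(y)]=\delta_{ik}\E h(y)+\sum_{p=1}^{2\ell-1}\ \sum_{j_1,\dots,j_p}V_{j_1i}B_{\mathbf j}V_{j_pk}\,\E[T_{j_1}\cdots T_{j_p}h(y)]+\mathcal R_{ik}(h),
\]
where
\[
\mathcal R_{ik}(h)=\sum_{j_1,\dots,j_{2\ell}}V_{j_1i}B_{\mathbf j}\,\E\bigl[g_kz_{j_{2\ell}}\,2\partial_{j_{2\ell}}T_{j_1}\cdots T_{j_{2\ell-1}}h(y)\bigr].
\]
\end{lemma}

\begin{proof}
Fix $k$ and put $\Lambda_j(h)=\E[g_kz_j\,2\partial_jh(y)]$. Since $y_j=z_j^2+e_j$, Gaussian integration by parts gives, for every $u\in\R^n$,
\begin{equation}\label{eq:ibp}
\E[\langle u,g\rangle g_kh(y)]=u_k\E h(y)+\sum_{j'}\langle u,v_{j'}\rangle\Lambda_{j'}(h).
\end{equation}
Apply this with $u=v_j$ and with $T_jh$ in place of $h$, and move the term $j'=j$ to the left. By \eqref{eq:resolvent}, the left side becomes
\[
\E[g_kz_j(I-2d_j\partial_j)T_jh(y)]=\Lambda_j(h).
\]
We obtain the recursion
\[
\Lambda_j(h)=V_{jk}\,\E[T_jh(y)]+\sum_{j'}B_{jj'}\Lambda_{j'}(T_jh).
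\]
Now take $u=\mathbf 1_i$ in \eqref{eq:ibp} and substitute the recursion $2\ell-1$ times.
\end{proof}

The use of $T_j$ in place of $2\partial_j$ has removed the diagonal of $VV^T$. This is what makes the small parameter $\mu$ available in the next lemma.

\subsection{The remainder}

We view an array indexed by $(j_1,\dots,j_{2\ell})$ as an $m^\ell\times m^\ell$ matrix, with row index $(j_1,j_3,\dots,j_{2\ell-1})$ and column index $(j_2,j_4,\dots,j_{2\ell})$.

\begin{lemma}\label{lem:chain}
The matrix $Q=(B_{\mathbf j})$ satisfies $\|Q\|\le\kappa^\ell\mu^{\ell-1}$.
\end{lemma}

\begin{proof}
On $(\R^m)^{\otimes\ell}$, let $B^{(p)}$ apply $B$ to the $p$-th factor. Let $\Delta_p$ be the diagonal operator that multiplies the coordinate $(i_1,\dots,i_\ell)$ by $B_{i_pi_{p+1}}$. Then
\[
Q=B^{(1)}\Delta_1B^{(2)}\Delta_2\cdots\Delta_{\ell-1}B^{(\ell)}.
\]
Indeed, reading from the right, $B^{(p)}$ changes the $p$-th index from $j_{2p}$ to $j_{2p-1}$ and contributes $B_{j_{2p-1}j_{2p}}$. When $\Delta_p$ acts, the indices in positions $p$ and $p+1$ are $j_{2p}$ and $j_{2p+1}$, so it contributes $B_{j_{2p}j_{2p+1}}$. By \eqref{eq:B}, $\|B^{(p)}\|\le\kappa$ and $\|\Delta_p\|\le\mu$.
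\end{proof}

\begin{lemma}\label{lem:rank}
For $H\in\mathcal S$, let $S(H)$ be the matrix with entries
\[
S_{\mathbf j}(H)=\E\bigl[2\partial_{j_{2\ell}}T_{j_1}\cdots T_{j_{2\ell-1}}H(e)\bigr].
\]
Then $\|S(H)\|_F\le(2\ell\tau^2)^\ell\|H\|_\nu$. If $H=\sum_{i=1}^N\varphi_i(\langle w_i,\cdot\rangle)$ with $\varphi_i\in\mathcal S$, then also
\[
\rank S(H)\le N(m\ell+1).
\]
\end{lemma}

\begin{proof}
Let $\E_j$ integrate the $j$-th variable against $\nu_\eta$. We use the orthogonal Efron--Stein decomposition
\[
H=\sum_{J\subset\{1,\dots,m\}}H_J,\qquad H_J=\prod_{j\in J}(I-\E_j)\prod_{j\notin J}\E_j\,H.
\]
Let $J(\mathbf j)=\{j_1,\dots,j_{2\ell}\}$. If some $j\in J(\mathbf j)$ is not in $J$, then $H_J$ does not depend on $e_j$, and both $T_j$ and $\partial_j$ annihilate it. If some $j\in J$ is not in $J(\mathbf j)$, then $\E_jH_J=0$, and $\E_j$ commutes with all operators in the definition of $S_{\mathbf j}$. In both cases $S_{\mathbf j}(H_J)=0$. Lemma~\ref{lem:bounded} therefore gives
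\[
|S_{\mathbf j}(H)|=|S_{\mathbf j}(H_{J(\mathbf j)})|\le\tau^{2\ell}\|H_{J(\mathbf j)}\|_\nu.
\]
Each set equals $J(\mathbf j)$ for at most $(2\ell)^{2\ell}$ walks. Summing the squares proves the first claim.

For the second claim, it is enough to treat a single term $H=\varphi(\langle w,\cdot\rangle)$. For $c\in\R$ put $(R_c\varphi)(t)=\E\varphi(t+c\xi)$. On $\mathcal S$, this operator is the inverse of $I-c\frac{d}{dt}$. Hence
\begin{equation}\label{eq:partial}
(c-c')R_cR_{c'}=cR_c-c'R_{c'}.
\end{equation}
The operator $P_j$ acts on $H$ by replacing $\varphi$ with $R_{c_j}\varphi$, where $c_j=2d_jw_j$. If a product of the operators $R_{c_j}$ contains two factors with different parameters, \eqref{eq:partial} rewrites it as a combination of shorter products. By induction, every product of at most $\ell$ factors lies in the span of
\[
I\quad\text{and}\quad R_{c_j}^p,\qquad1\le j\le m,\quad1\le p\le\ell.
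\]
So the functions $T_{j_1}T_{j_3}\cdots T_{j_{2\ell-1}}H$ span a space of dimension at most $m\ell+1$. The rows of $S(H)$ are the images of these functions under one linear map.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Convolving each $\Phi_i$ with a compactly supported mollifier puts its entries in $\mathcal S$. As the mollifier shrinks, the resulting functions converge to $f(y)$ in $L^2$ by dominated convergence. We may therefore assume that the entries of the $\Phi_i$ lie in $\mathcal S$. Write $\|f\|_{L^2}^2=\E\|f(y)\|_F^2$, and set
\[
\theta=\kappa\tau\ge8,\qquad\ell=\lfloor2t\rfloor=\Bigl\lfloor\frac{\log n}{8\log\theta}\Bigr\rfloor.
\]
We may assume $N\ge1$, so $t\ge5$. Since $m/2\le\|V\|_F^2\le\kappa n$, we have
\begin{equation}\label{eq:params}
\theta^{2\ell}\le n^{1/4},\qquad10\le\ell\le\log n,\qquad m\le2n^{81/80},\qquad N\le n^{\ell/2-4}.
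\end{equation}
We apply Lemma~\ref{lem:walk} to each term of
\[
\E\langle f(y),xx^T\rangle=\frac1n\sum_{i,k}\E[g_ig_kf_{ik}(y)].
\]

\textbf{Step 1: Short walks.}
Let $T=\mathrm{diag}(T_1,\dots,T_m)$ act on $\R^m$-valued functions of $y$. By Lemma~\ref{lem:bounded}, applied for each fixed $g$, it has norm at most $\tau$ on $L^2$. Hence the operators
\[
\mathcal T_0=I,\qquad\mathcal T_p=V^TT(BT)^{p-1}V\quad(p\ge1)
\]
on $\R^n$-valued functions satisfy $\|\mathcal T_p\|\le\theta^p$. Let $f_i$ be the $i$-th row of $f$. The terms of order $p$ in Lemma~\ref{lem:walk}, summed over $i$ and $k$, equal $\sum_i\E(\mathcal T_pf_i)_i(y)$. The modulus of this sum is at most
\[
\theta^p\sum_i\|f_i\|_{L^2}\le\theta^p\sqrt n\,\|f\|_{L^2}.
\]
So the orders $0\le p<2\ell$ together contribute at most $n^{-1/2}\theta^{2\ell}\|f\|_{L^2}\le n^{-1/4}\|f\|_{L^2}$ to the correlation.

\textbf{Step 2: The remainder.}
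Fix $i,k$, and put $H_g(e)=f_{ik}(z^2+e)$. For each $g$, this is a sum of $N$ scalar ridge functions of $e$. We have
\[
\mathcal R_{ik}(f_{ik})=\E_g\bigl[g_k\langle Q_g,S(H_g)\rangle\bigr],\qquad Q_g=(V_{j_1i}B_{\mathbf j}z_{j_{2\ell}}).
\]
The matrix $Q_g$ arises from $Q$ by scaling rows and columns. As $|V_{ji}|\le\sqrt2$ and $|z_j|\le\sqrt2\|g\|_2$, Lemma~\ref{lem:chain} gives $\|Q_g\|\le2\|g\|_2\kappa^\ell\mu^{\ell-1}$. For any matrix $S$,
\[
|\langle Q_g,S\rangle|\le\|Q_g\|\sqrt{\rank S}\,\|S\|_F.
\]
We insert Lemma~\ref{lem:rank} and use the Cauchy--Schwarz inequality with $\E g_k^2\|g\|_2^2=n+2$. This yields $|\mathcal R_{ik}(f_{ik})|\le\rho\|f_{ik}\|_{L^2}$, where
\[
\rho=2\sqrt{(n+2)(m\ell+1)}\cdot\mu^{-1}\cdot(\kappa\tau^2)^\ell\cdot(2\ell\mu)^\ell\cdot\sqrt N.
\]
We have $\kappa\tau^2\le\theta^2$, and $2\ell\le n^{1/12}$ for $n\ge n_0$. Bounding the five factors in turn by \eqref{eq:params} gives
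\[
\rho\le n^{7/6}\cdot n^{1/3}\cdot n^{1/4}\cdot n^{-\ell/4}\cdot n^{\ell/4-2}=n^{-1/4}.
\]
Since $\frac1n\sum_{i,k}\|f_{ik}\|_{L^2}\le\|f\|_{L^2}$, the remainders contribute at most $n^{-1/4}\|f\|_{L^2}$. This proves \eqref{eq:correlation}.

Finally,
\[
\E\|f(y)-xx^T\|_F^2\ge\|f\|_{L^2}^2-4n^{-1/4}\|f\|_{L^2}+\E\|x\|_2^4\ge\E\|x\|_2^4-4n^{-1/2}.
\]
As $\E\|x\|_2^4\ge1$, this proves \eqref{eq:mse}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Take $\eta=(1-\delta)/(34D)$. The noise in Theorem~\ref{thm:lower} is nonnegative, so \eqref{eq:guarantee} gives
\begin{equation}\label{eq:compare}
\bigl(\E\|f(y)-xx^T\|_F^2\bigr)^{1/2}\le\delta(\E\|x\|_2^4)^{1/2}+17D\eta\le\frac{1+\delta}2(\E\|x\|_2^4)^{1/2}.
\end{equation}
For $n\ge n_1(\delta)$ this is incompatible with \eqref{eq:mse}. Hence $N>n^{t-5}$, where $t=\log n/(16\log(272\kappa D/(1-\delta)))$.

For small $t$ we use a dimension count. The values of $f$ lie in a space of matrices of dimension at most $N+1$. Let $(Z_i)$ be an orthonormal basis of this space. By \eqref{eq:guarantee} with $e=0$, every unit vector $u$ satisfies $\sum_i\langle Z_i,uu^T\rangle^2\ge1-\delta^2$. Averaging over the sphere gives
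\[
1-\delta^2\le\sum_i\frac{(\tr Z_i)^2+2}{n(n+2)}\le\frac{n+2(N+1)}{n(n+2)}.
\]
So $N\ge n$ for $n\ge n_1(\delta)$. Altogether, $N\ge n^{\max\{1,t-5\}}\ge n^{t/6}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $K=m/n$, and note that $n\ge K\ge K_0$. With the stated probability, $A$ is $CK$-regular and the conclusion of Theorem~\ref{thm:upper} holds. Choose $K_0\ge\max\{K_1,n_1(\delta)\}$ so large that $CK_0^{-1/6}\le\delta$ and $272\,CD/(1-\delta)\le K_0$. Theorem~\ref{thm:upper} then gives the upper bounds, and Corollary~\ref{cor:lower} gives $N_1\ge n^{L/192}$.
\end{proof}

\subsection{Robustness}

Corollary~\ref{cor:lower} does not require $D$ to be constant, so it also bounds the noise sensitivity of small networks. If a network with one hidden layer of width at most $n^a$ is a $(\delta,D)$-decoder with $D\ge1$, then
\[
D\ge\frac{1-\delta}{272\kappa}\,n^{1/(96a)}.
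\]
A $\lambda$-Lipschitz network that satisfies \eqref{eq:guarantee} for $e=0$ is a $(\delta,\lambda\sqrt m)$-decoder. Thus for $\kappa=O(1)$, polynomial width and a fixed nontrivial accuracy on clean data force $\lambda\sqrt m\ge n^{\Omega(1)}$.

The impossibility result of \cite{BHK} relies on signals of unbounded size. Our lower bound does not, unless the network is extremely steep.

\begin{remark}
Let $n\le m\le n^2$. For networks with Lipschitz constant at most $\exp(n^{1/5})$, Corollary~\ref{cor:lower} remains true if \eqref{eq:guarantee} is assumed only for $\|x\|_2\le2$ and $|e|_m\le1$.

To see this, note that $\|x\|_2>2$ or $\max_je_j>n^{1/4}$ occurs with probability at most $\exp(-cn^{1/4})$. The variables $\min\{e_j^2,\sqrt n\}$ have mean at most $1/4$, because $\eta\le1/34$. By Chernoff's bound, their average exceeds $1$ with probability at most $\exp(-c\sqrt n)$. Since $f(0)=0$, the error has fourth moment at most $n^C\exp(4n^{1/5})$. By the Cauchy--Schwarz inequality, the excluded inputs add only $o(1)$ to the bound \eqref{eq:compare}, and the rest of the proof is unchanged.
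\end{remark}

\section{Discussion}\label{sec:discussion}

For phase retrieval, the two hidden layers of \cite{BHK} can be reduced to one, and at fixed accuracy the smallest width is then $n^{\Theta(\log n/\log(m/n))}$. The second layer thus has different roles in different inverse problems. In sparse recovery it is needed for scale invariant recovery to be possible at all. In phase retrieval it saves a superpolynomial factor in width, provided that the first layer does more than compute a norm (Remark~\ref{rem:bhk}).

Three questions remain open. First, our bounds match when $m/n$ is large in terms of $\delta$. For fixed $m/n$ and $\delta\to0$, the lower bound and Proposition~\ref{prop:one} still apply, but we have no matching upper bound. Second, the rank estimate in Lemma~\ref{lem:rank} uses that the network reads intensities, and it does not cover a nonlinear preprocessing such as $y\mapsto\sqrt y$. Third, we do not know whether $n^{O(\sqrt{\log n})}$ is optimal for general networks with two hidden layers, or whether some constant depth allows polynomial width with $O(n)$ Gaussian measurements.

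\end{document}
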